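# Symbolic Rewriting Cannot Always Remove Interval Overestimation: The Failure of the Monotone Kolmogorov–Arnold Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Naive interval evaluation usually overestimates the range of a function, and the error depends on the formula used. Since every continuous function on a cube is a superposition of univariate functions and addition, one might hope that a rich enough library of operations always admits an exact formula.

We prove that it does not. For every $n\ge3$ there is an infinitely differentiable increasing function on $[0,1]^n$ such that every expression for it, built from operations of fewer than $n$ variables, overestimates its range by an unbounded factor. The operations need only be bounded on bounded sets. Hence the Kolmogorov–Arnold theorem has no monotone analogue, even with discontinuous operations.

We also determine the cost of reducing the overestimation to $\varepsilon$ for continuous monotone functions with values in $[0,1]$. For fixed $n\ge3$, the worst case needs $\Theta(\log(1/\varepsilon))$ operations of at most $n-1$ variables. With smaller arity no uniform bound exists for any $\varepsilon<1$.

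For arithmetic and univariate operations, we give a counterexample in two variables.

**Keywords:** interval arithmetic, reformulation, monotone superposition, Hilbert's 13th problem

## 1 Introduction

Interval methods of global optimization bound a function on a box by evaluating its formula on intervals [1, 12]. The bound is exact for a single use expression, in which no variable is repeated. Antal and Csendes [2] use this evaluation for the range and monotonicity tests of their simplifier. They close by proposing symbolic reformulation as a remedy for overestimation. The present paper asks how far any such reformulation can go.

Known obstacles restrict either the computing time or the operations. Range computation for polynomials is NP-hard [7], but this does not exclude long exact formulas. Mirman, Baader and Vechev [11] proved impossibility results for interval evaluation of ReLU networks, although such networks can achieve any positive accuracy [5]. The closest result is due to Nguyen, Kreinovich, Nesterov and Nakamura [13]. They showed that smooth unary and binary operations cannot give exact ranges near a suitably nondegenerate stationary point.

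Smoothness of the operations is a serious restriction. It excludes minimum, maximum and absolute value. It also decides the answer to Hilbert's 13th problem: sufficiently smooth superpositions do not represent all functions of the same smoothness [15], while continuous ones represent all continuous functions on a cube [3, 10].

We remove all differentiability and continuity assumptions on the operations. For monotone functions, exact rewriting then turns out to be equivalent to superposition of monotone functions. Hrubeš and Pudlák [9] met the latter problem in circuit complexity. They gave polylogarithmic upper bounds on finite grids and left open whether a monotone superposition theorem holds. We answer this in the negative. We also show that, in terms of the number of function values, their method of removing one variable is optimal up to a factor depending on $n$.

Section 2 reduces interval evaluation to monotone expressions and constructs finite data sets that are hard for them. Section 3 proves the main theorems. Section 4 treats functions of two variables.

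## 2 Interval Evaluation and Monotone Expressions

### 2.1 Theoretical Background

An *operation* of arity $s$ is any function $g:\mathbb R^s\to\mathbb R$ that is bounded on bounded sets. An *$r$-expression* of *length* $k$ is a sequence
$$v_1=x_1,\ \dots,\ v_n=x_n,\qquad v_j=g_j(v_{i_1},\dots,v_{i_s})\quad(n<j\le n+k),$$
where $g_j$ is an operation of arity $s\le r$ and $i_1,\dots,i_s<j$. One term is designated as the result. If it equals $f$ on the domain of $f$, we speak of an expression *for* $f$. Common subexpressions are thus counted only once.

On a box $X=X_1\times\dots\times X_n$ put $V_i=X_i$ for $i\le n$, and
$$V_j=\big[\inf g_j(V_{i_1}\times\dots\times V_{i_s}),\ \sup g_j(V_{i_1}\times\dots\times V_{i_s})\big].$$
The interval $F(X)$ belonging to the result is the *natural interval extension*. It contains $f(X)$. Partial operations such as $1/x$ are covered whenever they are bounded on the argument intervals arising from the whole domain: set them to zero elsewhere.

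Write $w$ for the width of an interval, or the longest side of a box. For continuous $f$, the *excess* on $X$ is $w(F(X))-w(f(X))$. The expression is *exact* if the excess vanishes on every box in the domain. For example, on $[0,1]\times[1,2]^2$ the expression $x_1x_2-x_1x_3$ gives $[-2,2]$, while $x_1(x_2-x_3)$ gives the true range $[-1,1]$.

Points are ordered coordinatewise, and $[a,b]$ denotes the box with corners $a\le b$. *Monotone* means nondecreasing. An expression is monotone if all its operations are. A monotone expression for $f$ gives $F([a,b])=[f(a),f(b)]$, so it is exact.

We use two classical theorems.

**Superposition theorem [10].** *Every continuous $f:[0,1]^n\to\mathbb R$ can be written as $\sum_{j=0}^{2n}\Phi_j\big(\sum_{i=1}^n\varphi_{ij}(x_i)\big)$ with continuous univariate functions $\Phi_j,\varphi_{ij}$.*

**Product Ramsey theorem [8].** *For all $r,t,c$ there is an $M$ with the following property. If the $r$-tuples $(B_1,\dots,B_r)$ of two-element subsets of $\{1,\dots,M\}$ are colored with $c$ colors, then there are $t$-element sets $T_1,\dots,T_r$ such that all tuples with $B_l\subset T_l$ for every $l$ have the same color.*

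### 2.2 Reduction to Monotone Expressions

The following assertion disposes of oscillating operations, such as those in the superposition theorem.

**Assertion 1.** *Let $r\ge2$, let $F$ be the natural interval extension of an $r$-expression of length $k$, and fix a point $a$. Then*
$$G(q)=\sup F([a,q]),\qquad q\ge a,$$
*has a monotone $r$-expression with at most $2^{r+2}k$ non-unary operations.*

*Proof.* Write $V_j=[-L_j,H_j]$ for the intervals obtained on $[a,q]$. Let $c_j$ be the value of $v_j$ at $a$. It lies in $V_j$ and does not depend on $q$, so
$$V_j=[-L_j,c_j]\cup[c_j,H_j].\tag{1}$$
We compute all $H_j$ and $L_j$ by monotone operations. For $i\le n$ we have $H_i=q_i$, and $L_i$ is constant.

By (1), the argument box of an operation $g_j$ of arity $s$ is a union of $2^s$ boxes. Each side of such a box has the form $[c_i,\max(c_i,t)]$ with $t=H_i$, or $[\min(c_i,-t),c_i]$ with $t=L_i$. These intervals grow with $t$. The supremum of $g_j$ on the box is therefore a monotone function of $s$ previously computed numbers.

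Now $H_j$ is the maximum of these $2^s$ suprema, which takes $2^s-1$ binary maxima. The same construction for $-g_j$ gives $L_j$. □

In particular, a continuous monotone function on $[0,1]^n$ has an exact $r$-expression if and only if it has a monotone $r$-expression. Indeed, exactness gives $G=f$ for $a=0$.

We also need to interpolate monotone data.

**Assertion 2.** *Let $P\subset(a,b)^n$ be finite and $g:P\to[0,\infty)$ monotone. Then $g$ extends to a monotone $C^\infty$ function $h:\mathbb R^n\to[0,\max g]$, each of whose derivatives is bounded, such that $h(x)=0$ if $\min_i x_i\le a$ and $h(x)=\max g$ if $\min_i x_i\ge b$.*

*Proof.* Take $\delta>0$ such that $2\delta$ is smaller than every nonzero difference among $a$, $b$ and the coordinates of the points of $P$. Put
$$h_0(x)=\max\big(\{0\}\cup\{g(p):p\in P,\ p_i\le x_i+\delta\text{ for all }i\}\big).$$
This function is monotone and equals $g(p)$ for $\|x-p\|_\infty<\delta$. Convolve it with a smooth probability density supported in $\|x\|_\infty<\delta$. □

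### 2.3 Hard Samples

A *sample* with $R$ labels is a finite set $P\subset\mathbb R^n$, no two points of which agree in any coordinate, together with a monotone map $\lambda:P\to\{0,\dots,R-1\}$. A function $G$ *separates* the sample if
$$\lambda(p)<\lambda(q)\ \Longrightarrow\ G(p)<G(q).$$
The *$r$-cost* of the sample is the least number of non-unary operations in a monotone $r$-expression whose result separates it.

A *copy* of a sample is obtained by applying a strictly increasing map to each coordinate, and possibly adding a constant to the labels. Unary operations are not counted, so a copy has the same cost. A sample containing a copy has at least that cost.

We will raise the cost by arranging many copies so that the first non-unary operation of any expression becomes unary on one of them. The tool is the next assertion. It is a form of the lexicographic Ramsey theorem of Fishburn and Graham [6], and its proof uses Arrow's argument with decisive sets [4].

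**Assertion 3.** *For all $r$ and $t\ge3$ there is an $M$ such that every monotone function $u$ on $\{1,\dots,M\}^r$ admits an index $i$ and a subgrid $T=T_1\times\dots\times T_r$, $|T_l|=t$, with*
$$u(p)\le u(q)\qquad\text{whenever }p,q\in T\text{ and }p_i<q_i.$$

*Proof.* Color each $2\times\dots\times2$ subgrid by the weak order that $u$ induces on its corners. The product Ramsey theorem gives a subgrid $T$ on which the color is constant. If $p,q\in T$ differ in all coordinates, the truth of $u(p)\le u(q)$ then depends only on the set $\{l:p_l<q_l\}$. Call this set *decisive* if the inequality holds.

The full index set is decisive by monotonicity. Let $A$ be a minimal nonempty decisive set, take $i\in A$, and suppose $A\ne\{i\}$. Choose $p,q,z\in T$ with
$$z_i<p_i<q_i,\qquad p_l<q_l<z_l\ \ (l\in A\setminus\{i\}),\qquad q_l<z_l<p_l\ \ (l\notin A).$$
The set $A$ is decisive, while $\{i\}$ and $A\setminus\{i\}$ are not. Hence $u(p)\le u(q)<u(z)<u(p)$, a contradiction.

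So $\{i\}$ is decisive. Given $p,q\in T$ with $p_i<q_i$, raise each other coordinate of $p$ to $\max T_l$ and lower that of $q$ to $\min T_l$. Decisiveness and monotonicity give the claim. □

**Assertion 4.** *Let $2\le r<n$ and $k\ge1$. There is a sample in $\mathbb R^n$ of $r$-cost at least $k$. It has $2(n-1)^{k-1}$ labels if $r=n-1$, and two labels if $r\le n-2$.*

*Proof.* For $k=1$, give the three incomparable points $(t,-t,\dots,-t)$, $t=0,1,2$, the labels $0,1,0$. No monotone function of one variable separates them.

Now let $P$ have $s\ge3$ points, $R$ labels and cost at least $k\ge1$. Take $M$ from Assertion 3 with $t=2s$.

*Construction.* Fix a set $D$ of $r$ coordinates. For every $i\in D$ and every subgrid $T=\prod_{l\in D}T_l$ of $\{1,\dots,M\}^D$ with $|T_l|=2s$, place a copy $P(i,T)$ of $P$ so that:

- (a) for $j=1,\dots,s$, its $j$-th smallest $i$-th coordinate lies strictly between the $(2j-1)$-th and the $2j$-th element of $T_i$;
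- (b) for $l\in D\setminus\{i\}$, all its $l$-th coordinates lie strictly between $\min T_l$ and $\max T_l$.

We call $i$ the *type* of the copy. The remaining freedom is used to make the labeling of the union monotone.

If $r\le n-2$, choose two axes outside $D$. Put the copies into disjoint intervals on both axes, in opposite orders. Points of different copies are then incomparable, and all labels can be kept.

If $r=n-1$, let $m$ be the axis outside $D$. For each type $i$ choose $i'\in D\setminus\{i\}$. Put the copies of type $i$ into disjoint short intervals on axis $i'$, as (b) permits. On axis $m$, put them into disjoint intervals in the opposite order. Points of different copies of the same type are now incomparable. Let the $n-1$ types occupy consecutive disjoint parts of axis $m$, and add $0,R,\dots,(n-2)R$ to their labels in that order. If $p\le q$ belong to different copies, then $q$ has a later type and hence a larger label.

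The conditions on the positions are open, so we can avoid equal coordinates. Call the resulting sample $P_D$. Translate the samples $P_D$, for all $D$, into disjoint intervals on every axis, with opposite orders on the first two axes. Their union $P'$ is a sample with the required number of labels.

*Cost.* Consider a monotone $r$-expression separating $P'$. It has a non-unary operation, because $P'$ contains a copy of $P$. The first such operation is preceded only by unary ones. It therefore computes a monotone function $u$ of the variables in some $r$-element set $D$.

Use the coordinates in which $P_D$ was constructed, and apply Assertion 3 to $u$ to obtain $i$ and $T$. Let $p,q\in P(i,T)$ with $p_i<q_i$. Round the $D$-coordinates of $p$ up to a point $p^+\in T$, and those of $q$ down to $q^-\in T$. This is possible by (a) and (b), and (a) gives $p_i^+<q_i^-$. Thus
$$u(p)\le u(p^+)\le u(q^-)\le u(q).$$
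On $P(i,T)$, the function $u$ therefore agrees with a monotone function of $x_i$ alone. Replace the operation by that unary function. The new expression still separates $P(i,T)$, so it has at least $k$ non-unary operations. The original had at least $k+1$. □

## 3 On the Limits of the Transformations

### 3.1 Functions Without an Exact Expression

**Theorem 1.** *For every $n\ge3$ there is a $C^\infty$ function $f$ on $[0,1]^n$, with all first partial derivatives positive except at the origin, such that every $(n-1)$-expression for $f$ satisfies*
$$\limsup_{p\to0}\frac{w(F([0,p]))}{w(f([0,p]))}=\infty.\tag{2}$$

*Proof.* Put $a_j=4^{-j}$ for $j\ge1$. By Assertion 4 there are samples $P_j\subset(a_j,2a_j)^n$ of $(n-1)$-cost at least $j$. By Assertion 2, extend the function $p\mapsto j^{\lambda(p)}$ on $P_j$ to $h_j$. Let $\sigma(t)=e^{-1/t}$ for $t>0$ and $\sigma(t)=0$ otherwise. Define
$$f(x)=\sum_{j\ge1}\eta_j\big(h_j(x)+\sigma(x_1+\dots+x_n-na_j)\big).$$
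Choose $\eta_j>0$ decreasing so fast that the series and each of its derivatives converge uniformly, and the terms after the $j$-th sum to at most $\eta_j$. Then $f$ is smooth and $f(0)=0$. The terms containing $\sigma$ make the partial derivatives positive away from the origin.

The terms before the $j$-th vanish on $P_j$. Therefore
$$\eta_j\,j^{\lambda(p)}\le f(p)\le\eta_j\big(j^{\lambda(p)}+2\big)\qquad(p\in P_j).$$
It follows that $f(q)\ge jf(p)/3$ whenever $p,q\in P_j$ and $\lambda(p)<\lambda(q)$.

Take an expression for $f$ of length $k$, and put $G(q)=\sup F([0,q])$. By Assertion 1, $G$ does not separate $P_j$ if $j>2^{n+1}k$. There are then $p,q\in P_j$ with $\lambda(p)<\lambda(q)$ and $G(p)\ge G(q)$. Since $0\in F([0,p])$,
$$w(F([0,p]))\ge G(p)\ge G(q)\ge f(q)\ge\frac j3\,f(p)=\frac j3\,w(f([0,p])).$$
Letting $j\to\infty$ proves (2). □

Monotone functions on $\mathbb R^s$ are bounded on bounded sets, and monotone expressions are exact. This gives the following consequence.

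**Corollary 1.** *For every $n\ge3$, some $C^\infty$ function on $[0,1]^n$, strictly increasing in each variable, is not a finite superposition of monotone functions of fewer than $n$ variables, continuous or not.*

The same samples show that the obstruction affects the order of convergence, does not require a stationary point, and is typical. The order of convergence of inclusion functions was studied experimentally in [14].

**Theorem 2.** *Let $n\ge3$, and consider $(n-1)$-expressions.*

1. *There is a monotone $C^1$ function on $[0,1]^n$ for which no expression has excess $O(w(X)^\alpha)$ with $\alpha>1$.*
2. *There is a real-analytic function on $\mathbb R^n$, with all first partial derivatives at least $1/2$, for which no expression is exact on all boxes of $\mathbb R^n$.*
3. *In the space of continuous monotone functions on $[0,1]^n$ with the uniform metric, those having an exact expression on some box with nonempty interior form a meager set.*

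*Proof.* (1) Take samples $Q_k\subset(1,2)^n$ of cost at least $k$, and extend their labels to $h_k$ by Assertion 2. Choose $c_k>0$ so that $c_kh_k$ and its gradient are bounded by 1. Let $k_1,k_2,\dots$ contain every positive integer infinitely often, and put
$$f(x)=\sum_{j\ge1}\frac{c_{k_j}a_j}{j}\,h_{k_j}(x/a_j),\qquad a_j=4^{-j}.$$
The gradient of the $j$-th term has norm at most $1/j$ and vanishes unless $a_j\le\min_i x_i\le2a_j$. These regions are disjoint, so $f$ is $C^1$. On $(a_j,2a_j)^n$ all other terms are constant.

Given an expression for $f$, fix $k$ larger than $2^{n+1}$ times its length. Whenever $k_j=k$, the function $G(q)=\sup F([0,q])$ fails to separate $a_jQ_k$. So for some $p,q$ in this sample,
$$G(p)\ge G(q)\ge f(q)\ge f(p)+c_ka_j/j.$$
The box $[0,p]$ has width at most $2a_j$ and excess at least $c_ka_j/j$. This happens for infinitely many $j$.

(2) Put $b_j=4^j$. Take samples $P_j\subset(b_j,2b_j)^n$ of cost at least $j$, and extend their labels to $h_j$ by Assertion 2. The locally finite sum
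$$x_1+\dots+x_n+\sum_{j\ge1}(nb_j+1)h_j(x)$$
has partial derivatives at least 1, and it separates each $P_j$ with gaps at least 1. By Whitney's approximation theorem [16], every $C^1$ function on $\mathbb R^n$ can be approximated uniformly, together with its first derivatives, by real-analytic functions. An approximation within $1/3$ still separates every $P_j$. Assertion 1 excludes an exact expression for it.

(3) Let $B$ be a box with rational corners and nonempty interior. Let $U(B,k)$ consist of the functions that separate some sample in $B$ of cost at least $k$. This set is open.

It is also dense. Given $f$, compose it with continuous monotone coordinate maps close to the identity that collapse a small cube in $B$ to a point. The result is close to $f$ and constant on that cube. Then add a small positive multiple of a monotone interpolant of a sample of cost at least $k$ in the cube.

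By Assertion 1, a function belonging to all the countably many sets $U(B,k)$ has no exact expression on any box with nonempty interior. □

### 3.2 The Cost of Small Overestimation

Let $\ell_{n,r}(\varepsilon)$ be the least $k$ such that every continuous monotone $f:[0,1]^n\to[0,1]$ has an $r$-expression of length at most $k$ with excess at most $\varepsilon$ on every box. It is infinite if there is no such $k$. For $r\ge n$, one operation suffices.

**Theorem 3.** *If $2\le r\le n-2$, then $\ell_{n,r}(\varepsilon)=\infty$ for every $0<\varepsilon<1$. If $n\ge3$ and $0<\varepsilon\le1/2$, then*
$$2^{-n-1}\log_{n-1}\frac1{2\varepsilon}\ \le\ \ell_{n,n-1}(\varepsilon)\ \le\ (n+1)\log_2\frac1\varepsilon+O(n^2).$$
*The lower bounds hold already for polynomials $f$. The upper bound is achieved with continuous operations.*

*Proof. Lower bounds.* Take a sample in $(0,1)^n$ of $r$-cost at least $k$ with $R$ labels, where $\varepsilon<1/(R-1)$. Extend $\lambda/(R-1)$ by Assertion 2. The Bernstein polynomials of this extension are monotone, take values in $[0,1]$, and converge to it. One of them, $f$, therefore satisfies $f(q)-f(p)>\varepsilon$ whenever $\lambda(p)<\lambda(q)$.

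If an expression for $f$ has excess at most $\varepsilon$, then $G(q)=\sup F([0,q])$ satisfies $f\le G\le f+\varepsilon$. So $G$ separates the sample, and by Assertion 1 the expression has length at least $2^{-r-2}k$.

Now apply Assertion 4. For $r\le n-2$, we have $R=2$ and $k$ is arbitrary. For $r=n-1$, take the largest $k$ with $R=2(n-1)^{k-1}\le1/\varepsilon$.

*Upper bound.* We compute the value one binary digit at a time, following the method of Hrubeš and Pudlák [9].

Let $\lambda:\{1,\dots,N\}^n\to\{0,\dots,2^m-1\}$ be monotone, and put $t_j=\lfloor\lambda/2^{m-j}\rfloor$. Thus $t_0=0$ and $t_m=\lambda$. Suppose $t=t_j(x)$ has been computed, and write $x=(x',x_n)$. Define
$$c_t(x')=\#\{z\in\{1,\dots,N\}:t_{j+1}(x',z)\ge2t+1\}.$$
For fixed $t$, this is monotone in $x'$. Moreover, $t_{j+1}(x)=2t+1$ if $c_t(x')+x_n>N$, and $t_{j+1}(x)=2t$ otherwise. We can therefore compute
$$y_i=(N+1)t+x_i\ \ (i<n),\qquad u=2Nt+c_t(x'),\qquad t_{j+1}=\left\lfloor\frac{u+x_n-1}{N}\right\rfloor.$$

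The tuple $y=(y_1,\dots,y_{n-1})$ determines $t$ and $x'$, and hence $u$. This dependence is monotone on the tuples that occur. Indeed, if $y$ increases, then either $t$ increases, which outweighs any change in $c_t(x')\in[0,N]$, or $t$ is unchanged and $x'$ increases.

Each digit thus takes $n+1$ monotone operations of arity at most $n-1$. Only their values on finite sets matter, so Assertion 2 lets us choose them continuous and monotone everywhere.

Given $f$, put $\delta=\varepsilon/4$ and $m=\lceil\log_2(1+2/\delta)\rceil$. Choose a uniform grid on $[0,1]^n$ such that $f$ varies by at most $\delta/2$ on each cell. Apply the construction to $\lambda=\lfloor(2^m-1)f\rfloor$ on this grid, and divide the result by $2^m-1$. This gives a monotone expression of length $(n+1)m+O(n)$. Its result $g$ is within $\delta/2$ of $f$ on the grid, so $|g-f|\le\delta$ on the cube by monotonicity.

Finally, let $K$ be the expression for $f$ of length $O(n^2)$ given by the superposition theorem. Then
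$$\max\big(g-\delta,\ \min(K,\ g+\delta)\big)$$
is an expression for $f$. Its interval value on $[a,b]$ lies in
$$[g(a)-\delta,\ g(b)+\delta]\subset[f(a)-2\delta,\ f(b)+2\delta].$$
The excess is at most $4\delta=\varepsilon$. □

## 4 Extension to Two Variables

A function of two variables is itself a binary operation. In practice, however, the binary operations are fixed and only the univariate library varies. Call an expression *ordinary* if it uses only $+$, $-$, $\times$, $\min$, $\max$ and arbitrary unary operations. Division is included as multiplication by a reciprocal.

**Theorem 4.** *There is a $C^\infty$ function $f$ on $[0,1]^2$, with both first partial derivatives positive except at the origin, such that (2) holds for every ordinary expression for $f$.*

*Moreover, some monotone functions on $\{1,\dots,N\}^2$ need $\Omega(\log\log N)$ additions when computed by additions and monotone unary operations.*

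*Proof.* Call an operation *additive* if it has the form $\theta(\varphi(s)+\psi(t))$ with monotone $\theta,\varphi,\psi$. Define the *additive cost* of a planar sample as in Section 2.3, allowing only additive and monotone unary operations.

*Reduction.* We claim that for an ordinary expression of length $k$, the function $G$ of Assertion 1 can be computed on any finite set with at most $64k$ additive operations.

On a finite set of arguments, maximum is additive: let $\varphi=\psi$ send the $j$-th smallest value to $3^j$. Minimum is treated symmetrically. This settles the endpoints produced by sums, differences, minima, maxima and, by (1), unary operations.

For a product, cut both pieces in (1) at zero. Each factor becomes a union of at most four intervals of constant sign. Each of these intervals may be empty, and grows with a single endpoint quantity $H_i$ or $L_i$. For nonempty pieces $J,J'$, the supremum of the product is
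$$(\max|J|)(\max|J'|)\qquad\text{or}\qquad-(\min|J|)(\min|J'|),$$
according as their signs agree or differ. A pair with an empty piece is assigned a constant below all values that occur.

On a finite set, both functions become additive by taking logarithms in the first case and negative logarithms in the second. A zero factor receives the value $-C$ or $+C$, respectively, and an empty piece receives $-10C$, where $C$ is large. The upper endpoint of the product is the maximum of at most 16 such values. The negative of the lower endpoint is handled in the same way. This proves the claim.

*Samples.* Let $P$ be a planar sample with $s\ge3$ points and additive cost at least $k\ge1$. Take disjoint intervals $X_1<X_2$ on the first axis and $Y_1<Y_2$ on the second. Divide each into $2s-1$ consecutive parts. Call the odd-numbered parts *seats* and the even-numbered parts *steps*.

In each of the rectangles $X_1\times Y_1$ and $X_2\times Y_2$, place one copy of $P$ for every step of the second factor. Its second coordinates lie inside that step, and its first coordinates lie one inside each seat. Fill $X_1\times Y_2$ and $X_2\times Y_1$ in the same way with the axes exchanged. Avoid equal coordinates.

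Order the rectangles lexicographically, and the copies within a rectangle by their steps. No point of a later copy is coordinatewise below a point of an earlier one. Shifting the labels so that later copies have larger labels therefore gives a sample $P'$. It has fewer than $4s^2$ points.

Consider an expression separating $P'$, and its first additive operation. If the value of this operation depends on only one variable, it can be made unary at once. Otherwise it has the form $u=\theta(\varphi(x_1)+\psi(x_2))$. Let $\alpha_i$ be the least increment of $\varphi$ over a step of $X_i$, and $\beta_i$ the least increment of $\psi$ over a step of $Y_i$.

If $\beta_i\le\alpha_i$, take the copy in $X_i\times Y_i$ whose step attains $\beta_i$. Between any two of its points, $\varphi$ changes by at least $\alpha_i$ and $\psi$ by at most $\beta_i$. So $u$ is a monotone function of $x_1$ on this copy. Similarly, if $\alpha_1\le\beta_2$ or $\alpha_2\le\beta_1$, then $u$ is a monotone function of $x_2$ on some copy. One of these four inequalities holds, since otherwise
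$$\alpha_1<\beta_1<\alpha_2<\beta_2<\alpha_1.$$
Replacing $u$ by a unary operation on the relevant copy shows that $P'$ has additive cost at least $k+1$.

Starting from the three-point sample of Assertion 4, we obtain samples of additive cost at least $k$ with at most $12^{2^{k-1}}$ points. Replacing coordinates by their ranks and extending the labels monotonically gives the statement about grids. The proof of Theorem 1, applied to these samples with $64k$ in place of $2^{n+1}k$, gives $f$. □

## 5 Summary

This paper examined whether symbolic reformulation can always make naive interval evaluation exact. In three or more variables it cannot, even if all locally bounded operations of smaller arity are available and the function is smooth and increasing. For ordinary expressions, two variables suffice. The obstruction is not the difficulty of finding the range, since a monotone function attains its extremes at two corners. Methods that use derivative or monotonicity information can therefore achieve what rewriting alone cannot.

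The proofs also show that the monotone version of the superposition theorem is false. For monotone functions and each fixed $n\ge3$, they determine up to a constant factor the worst-case length needed to reach a prescribed excess.

Three questions are not settled here. We do not know whether every smooth function with positive partial derivatives on an entire compact box has an exact 2-expression. For polynomials, we have shown that no uniform bound on the length exists, but not that an individual polynomial lacks an exact expression with arbitrary operations. Finally, a gap remains between the $\Omega(\log\log N)$ bound of Theorem 4 and the $O(\log N)$ upper bound of [9].

## References

[1] Alefeld, G., Herzberger, J. *Introduction to Interval Computations.* Academic Press, New York, 1983.

[2] Antal, E., Csendes, T. Nonlinear symbolic transformations for simplifying optimization problems. *Acta Cybernetica* 22(4):715–733, 2016.

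[3] Arnold, V. I. On functions of three variables. *Dokl. Akad. Nauk SSSR* 114:679–681, 1957.

[4] Arrow, K. J. *Social Choice and Individual Values.* Second edition, Wiley, New York, 1963.

[5] Baader, M., Mirman, M., Vechev, M. Universal approximation with certified networks. In *International Conference on Learning Representations*, 2020.

[6] Fishburn, P. C., Graham, R. L. Lexicographic Ramsey numbers. *J. Combin. Theory Ser. A* 62:280–298, 1993.

[7] Gaganov, A. A. Computational complexity of the range of the polynomial in several variables. *Cybernetics* 21:418–421, 1985.

[8] Graham, R. L., Rothschild, B. L., Spencer, J. H. *Ramsey Theory.* Second edition, Wiley, New York, 1990.

[9] Hrubeš, P., Pudlák, P. A note on monotone real circuits. *Inform. Process. Lett.* 131:15–19, 2018.

[10] Kolmogorov, A. N. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114:953–956, 1957.

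[11] Mirman, M., Baader, M., Vechev, M. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.

[12] Moore, R. E. *Interval Analysis.* Prentice-Hall, Englewood Cliffs, 1966.

[13] Nguyen, H. T., Kreinovich, V., Nesterov, V., Nakamura, M. On hardware support for interval computations and for soft computing: theorems. *IEEE Trans. Fuzzy Systems* 5(1):108–127, 1997.

[14] Tóth, B., Csendes, T. Empirical investigation of the convergence speed of inclusion functions. *Reliable Computing* 11:253–273, 2005.

[15] Vitushkin, A. G. On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR* 95:701–704, 1954.

[16] Whitney, H. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36:63–89, 1934.
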